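# Locality of Global Stochastic Interaction in Simple Networks: A Proof from One Identity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ay (2002) proved that the natural gradient of the stochastic interaction splits into the natural gradients of the local information flows. His setting is a finite two-layer network without lateral connections, with a fixed input distribution and strictly positive, separately parametrized kernels. We give a short, self-contained proof of this theorem in its full generality. The interaction and the Fisher metric, which the original proof treats in two separate calculations, are both read off from one function of two parameter vectors. This function is the expected logarithm of a product of local factors, and expanding the logarithm once yields the theorem.

*Key words and phrases.* Stochastic interaction, natural gradient, Fisher metric, directed acyclic networks, contrast functions.

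## 1 Introduction

The starting point of this note is Ay's (2002) hypothesis that learning increases the stochastic interaction of all the neurons in a network. This quantity is global, whereas a neuron has access only to its own inputs. For two-layer networks of the kind studied by Linsker (1988), Ay reconciled the two levels. He showed that the network follows the natural gradient (Amari, 1998) of the interaction exactly when each neuron follows the natural gradient of its mutual information with its parents. This is Theorem 3.8 of his paper, whose preprint numbering we use throughout.

The original proof has two independent parts. The first decomposes the interaction by means of the entropy chain rule and the directed Markov property. For trees, such a decomposition goes back to Chow and Liu (1968). The second part computes the Fisher matrix, treating diagonal and off-diagonal blocks separately. Its block structure was later established for general directed acyclic networks (Ay, 2020; Ay, van Oostrum, & Datar, 2025), and Karwowski, Nielsen, and Staton (2026) developed a compositional Fisher geometry for probabilistic programs. The quickest derivation of such block structures known to us writes the Fisher matrix as an expected Hessian (compare Lin, Khan, & Schmidt, 2019; Várady, Volpi, Malagò, & Ay, 2020). These arguments concern the metric, so the interaction still needs a calculation of its own.

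Here we replace both parts by one identity. In the formula for the interaction, we let one occurrence of the parameter vary independently of the others. On the diagonal, the resulting function equals the interaction and its mixed derivative equals the Fisher matrix. It therefore suffices to split this one function into local terms. Two known ideas enter. Obtaining a metric as the mixed derivative of a two-point function is the method of Eguchi (1985, 1992). Letting the conditional distribution inside the logarithm of a mutual information vary freely is the device of Barber and Agakov (2003). Our contribution is to combine them into a proof of Ay's theorem.

Section 2 fixes the notation. Section 3 states the theorem and the identity, and records what remains true for deeper networks. Section 4 compares the proof with the earlier ones. The proofs, which rely on no cited result, are in the Appendix.

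## 2 Preliminaries: Parametrized Random Fields on Networks

**(i) Networks:** Let $N=(V,E)$ be a finite directed acyclic graph in which each neuron $v$ has a non-empty finite state set $\Omega_v$. For $A\subset V$ put $\Omega_A:=\prod_{v\in A}\Omega_v$, and write $\omega_A$ for the restriction of $\omega\in\Omega_V$ to $A$. The set of parents of $v$ is $\mathrm{pa}(v)$. The neurons without parents form the *periphery* $\partial$, and the remaining, *internal* neurons are $v_1,\dots,v_m$. We call $N$ *simple* if $\mathrm{pa}(v_r)\subset\partial$ for all $r$.

**(ii) Parametrization:** Fix any distribution $p^\partial$ on $\Omega_\partial$; it may have zeros. For each $r$, let $k_r(y\,|\,x,\theta^{(r)})$ be a strictly positive Markov kernel from $\Omega_{\mathrm{pa}(v_r)}$ to $\Omega_{v_r}$. We assume that it is differentiable in the parameter $\theta^{(r)}=(\theta^{(r,i)})_i$, which ranges over an open set $\Theta_r\subset\mathbb R^{d_r}$. For $\theta=(\theta^{(1)},\dots,\theta^{(m)})\in\Theta:=\prod_r\Theta_r$ define

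$$
p_\theta(\omega)\;:=\;p^\partial(\omega_\partial)\prod_{r=1}^m k_r\big(\omega_{v_r}\,|\,\omega_{\mathrm{pa}(v_r)},\theta^{(r)}\big). \tag{1}
$$

Marginals are indicated by their arguments, as in $p_\theta(\omega_A)$. The support of $p_\theta$ does not depend on $\theta$, and all sums involving logarithms run over configurations of positive probability. They are thus finite sums of differentiable terms.

**(iii) Interaction and metric:** With the entropies $H_\theta(A):=-\sum_{\omega_A}p_\theta(\omega_A)\ln p_\theta(\omega_A)$, the *stochastic interaction* is

$$
I(\theta)\;:=\;\sum_{v\in V}H_\theta(v)-H_\theta(V)\;=\;\sum_\omega p_\theta(\omega)\ln\frac{p_\theta(\omega)}{\prod_{v\in V}p_\theta(\omega_v)}. \tag{2}
$$

The same expression for $p^\partial$ is a constant, denoted by $I^\partial$. The conditional entropy of the parents of $v_r$ given $v_r$, and the mutual information of $v_r$ with its parents, are

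$$
H_r:=H_\theta\big(\mathrm{pa}(v_r)\cup\{v_r\}\big)-H_\theta(v_r),\qquad I_r:=H_\theta\big(\mathrm{pa}(v_r)\big)-H_r .
$$

In Ay's notation, $I$, $I_r$ and $H_r$ are $I^V\circ\varphi$, $I^{loc}(v_r;\mathrm{pa}(v_r))$ and $H^{loc}(\mathrm{pa}(v_r)\,|\,v_r)$.

The *Fisher matrix* $G(\theta)$ has the entries

$$
g_{ab}(\theta)\;:=\;\sum_\omega p_\theta(\omega)\,\frac{\partial\ln p_\theta(\omega)}{\partial\theta^a}\,\frac{\partial\ln p_\theta(\omega)}{\partial\theta^b}\;=\;\sum_\omega\frac{\partial p_\theta(\omega)}{\partial\theta^a}\,\frac{\partial\ln p_\theta(\omega)}{\partial\theta^b}, \tag{3}
$$

where $a$ and $b$ range over the pairs $(r,i)$. Its diagonal blocks are $G_r:=(g_{(r,i)(r,j)})_{i,j}$. The *natural gradient* of $I$ is defined wherever $G$ is invertible, and has the coordinates $G^{-1}\nabla I$.

## 3 The Locality of the Natural Gradient

### 3.1 The Theorem

**Theorem 3.1** (Ay, 2002, Theorem 3.8). *Let $N$ be simple and parametrized as in Section 2 (ii). Then $G_r$, $I_r$ and $H_r$ are functions of $\theta^{(r)}$ alone. Wherever $G$ is invertible, so is every $G_r$, and*

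$$
\big(G^{-1}\nabla I\big)(\theta)\;=\;
\begin{pmatrix}(G_1^{-1}\nabla I_1)(\theta^{(1)})\\ \vdots\\ (G_m^{-1}\nabla I_m)(\theta^{(m)})\end{pmatrix}
\;=\;-\begin{pmatrix}(G_1^{-1}\nabla H_1)(\theta^{(1)})\\ \vdots\\ (G_m^{-1}\nabla H_m)(\theta^{(m)})\end{pmatrix}. \tag{4}
$$

**Remark 3.2.** Invertibility of $G$ is implicit in the original statement. The proof shows that $G$ is block diagonal at every point, so (4) also holds at singular points if the inverses are read as Moore–Penrose inverses. The original assumption that the local parametrizations are embeddings is not needed.

### 3.2 One Function for the Interaction and the Metric

In the numerator of (2), replace $\theta$ by a second parameter vector $\eta\in\Theta$:

$$
J(\theta,\eta)\;:=\;\sum_\omega p_\theta(\omega)\ln\frac{p_\eta(\omega)}{\prod_{v\in V}p_\theta(\omega_v)}. \tag{5}
$$

The denominator does not involve $\eta$, so $\partial J/\partial\eta^b=\sum_\omega p_\theta(\omega)\,\partial\ln p_\eta(\omega)/\partial\eta^b$. Hence the definitions (2) and (3) read

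$$
I(\theta)=J(\theta,\theta),\qquad g_{ab}(\theta)=\frac{\partial}{\partial\theta^a}\frac{\partial}{\partial\eta^b}J(\theta,\eta)\Big|_{\eta=\theta}. \tag{6}
$$

We shall see that in a simple network, expanding the logarithm in (5) gives an identity of the form

$$
J(\theta,\eta)\;=\;I^\partial+\sum_{r=1}^m J_r\big(\theta^{(r)},\eta^{(r)}\big).
$$

No term contains parameters of two different neurons. By (6), the interaction and the metric both inherit this property, and Theorem 3.1 follows.

### 3.3 Networks with Hidden Neurons

The same expansion recovers two known facts about arbitrary networks (Ay, 2002, Proposition 3.6; Ay, 2020). They are not used for Theorem 3.1.

**Proposition 3.3.** *Let $N$ be any directed acyclic network, parametrized as in Section 2 (ii). Then $I=I^\partial+\sum_r I_r$ and $G=\operatorname{diag}(G_1,\dots,G_m)$. Here $I_r$ and $G_r$ may also depend on parameters of other neurons.*

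## 4 Discussion

### 4.1 More on the Earlier Proofs

Every proof of Theorem 3.1 considered here uses the observation that the joint distribution of a neuron and its parents involves only that neuron's parameters. The earlier arguments need, in addition, a decomposition of the interaction and one of the following treatments of the metric.

1. *Direct summation* (Ay, 2002, Lemma 5.1; Ay, van Oostrum, & Datar, 2025). One inserts the product (1) into the Fisher matrix and shows by a cancellation that the scores of different neurons are orthogonal. A further calculation shows that the diagonal blocks are local.

2. *The expected Hessian.* One proves the information identity $G=-\mathbb E_\theta(\nabla^2\ln p_\theta)$ by differentiating $\sum_\omega p_\theta(\omega)=1$ twice, and then decomposes the right-hand side. This requires second derivatives of the kernels. It gives the shortest proof that we can assemble from the earlier arguments.

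The present proof makes one decomposition instead of two, and that decomposition is no longer than the one for the interaction alone. The metric comes with it through (6), which only rewrites the definition (3). We need neither the orthogonality calculation nor the information identity, and each kernel is differentiated only once. Nor do we need the entropy chain rule, the Markov property or an ordering of the neurons. The saving is large compared with the original proof. Compared with the Hessian route, it consists of the second decomposition and the information identity.

We do not claim the identity for $J$ as a new fact of information theory. In terms of the Kullback–Leibler divergence, $J(\theta,\eta)=I(\theta)-D(p_\theta\|p_\eta)$. The identity is therefore equivalent to the decomposition of the interaction together with the chain rule for $D$ (Cover & Thomas, 1991). The gain is that the difference can be expanded directly, without establishing either of the two first.

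### 4.2 Comments on the Assumptions

**(i) Simplicity of the network:** This assumption cannot be dropped from Theorem 3.1. Consider a chain $u\to v_1\to v_2$ of neurons with states $0,1$, and parameters $\alpha,\beta\in\,]0,1[$. Let $k_1(1\,|\,x,\alpha)=\alpha$ for both $x$, and let $k_2(1\,|\,1,\beta)=\beta$ and $k_2(1\,|\,0,\beta)=\frac12$. Then (3) gives $G_2=\alpha/\big(\beta(1-\beta)\big)$, which depends on the parameter of $v_1$.

**(ii) The input distribution:** The peripheral neurons may be arbitrarily dependent, and the parent sets may overlap in any way. Of $p^\partial$ we use only that it does not vary with $\theta$.

## 5 Appendix: Proofs

**Proof of Theorem 3.1.** Since $N$ is simple, the state of an internal neuron occurs in only one factor of (1), and summing over that state replaces the factor by $1$. Hence $p_\theta$ has the marginal $p^\partial$ on $\partial$, and the states $x$ of $\mathrm{pa}(v_r)$ and $y$ of $v_r$ have the joint distribution

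$$
p_\theta(x,y)\;=\;p^\partial(x)\,k_r(y\,|\,x,\theta^{(r)}). \tag{7}
$$

This distribution depends only on $\theta^{(r)}$, and therefore so do $p_\theta(y)$, $I_r$ and $H_r$. Inserting (1) for $p_\eta$ in (5) and expanding the logarithm gives

$$
J(\theta,\eta)\;=\;I^\partial+\sum_{r=1}^m\;\underbrace{\sum_{x,y}p_\theta(x,y)\ln\frac{k_r(y\,|\,x,\eta^{(r)})}{p_\theta(y)}}_{=:\;J_r(\theta^{(r)},\,\eta^{(r)})}. \tag{8}
$$

By (7), $J_r(\theta^{(r)},\theta^{(r)})=I_r(\theta^{(r)})$. Applying (6) to (8), we obtain

$$
I(\theta)=I^\partial+\sum_{r=1}^m I_r(\theta^{(r)}),\qquad G(\theta)=\operatorname{diag}\big(G_1(\theta^{(1)}),\dots,G_m(\theta^{(m)})\big),
$$

because $J_r$ involves no variables other than $\theta^{(r)}$ and $\eta^{(r)}$. Blockwise inversion gives the first equality in (4). The second holds because $I_r+H_r$ is the entropy of $\mathrm{pa}(v_r)$ under $p^\partial$, which is constant. □

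**Proof of Proposition 3.3.** Number the internal neurons so that parents precede their children. Summing (1) over the states of $v_m,\dots,v_1$, in this order, shows that the marginal on $\partial$ is $p^\partial$. Stopping after $v_{r+1}$ leaves $p^\partial\prod_{s\le r}k_s$, in which the state of $v_r$ occurs only in $k_r$. So (7) is replaced by

$$
p_\theta(x,y)=p_\theta(x)\,k_r(y\,|\,x,\theta^{(r)}),
$$

and this distribution depends only on $\theta^{(1)},\dots,\theta^{(r)}$. The expansion (8) remains valid, with $J_r$ now a function of $\theta^{(1)},\dots,\theta^{(r)}$ and $\eta^{(r)}$ that equals $I_r$ at $\eta=\theta$. By (6), $I=I^\partial+\sum_rI_r$ and $g_{(s,j)(r,i)}=0$ for $s>r$. Since $G$ is symmetric, it is block diagonal. □
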